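\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Res}{\mathcal{R}}

\title{A Short Proof of Convergence and Necessity\\ for Negotiation over Indivisible Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Finitely many agents who trade finitely many indivisible resources can be led to a social optimum by purely local rules. Endriss, Maudet, Sadri, and Toni (2006) show this for utilitarian, Pareto, and egalitarian optimality. They also show, in each case, that any deal that is not independently decomposable is necessary for some dichotomous utility functions. We prove these six results with one convergence argument and one necessity argument, using no auxiliary welfare ordering. Necessity for monotonic utility functions with side payments follows in two sentences. Their corresponding claim for monotonic functions without side payments is false, and we replace it with an exact characterisation.
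\end{abstract}

\section{Introduction}

When agents redistribute resources by negotiation, each deal is judged by those who take part in it, while the final outcome is judged from the standpoint of society. Two questions arise. Will locally acceptable deals always lead to a socially optimal allocation (\emph{convergence})? And which deals must a protocol permit for this to be guaranteed (\emph{necessity})?

Sandholm (1998) studied both questions for task allocation with side payments. Endriss, Maudet, Sadri, and Toni (2006), henceforth EMST, answer them for three models of resource allocation, extending and correcting their earlier work (Endriss et al., 2003a, 2003b). Their main result, that certain classes of deals are both sufficient and necessary, consists of their Theorems~1 and~2 (utilitarian welfare), 4 and~5 (Pareto optimality), and 7 and~8 (egalitarian welfare). Later work has examined the length of negotiations (Dunne, 2005) and convergence for Nash welfare (Ramezani \& Endriss, 2010).

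The proofs of EMST treat the three models in turn. The egalitarian model takes the most work, because an acceptable deal need not raise egalitarian welfare. They therefore introduce the leximin-ordering, show that every acceptable deal raises it, and rely on it for both convergence and necessity. Necessity is verified separately for each model, and twice for the utilitarian one, by ranking all allocations against the initial one.

In this paper we look only at the utilities of a deal's participants, before and after the deal. Two observations then suffice, and each applies to sums and minima alike:
\begin{itemize}
\item Around a cycle of deals, the utilities given up are the same as the utilities acquired. So the deals cannot all be improvements.
\item If utilities are $0$ or $1$ and at most one participant starts at $0$, then an improvement leaves no participant at $0$.
\end{itemize}
The first gives termination and the second gives necessity. The leximin-ordering and the ranking of allocations are no longer needed, and neither is a separate verification for monotonic functions. The whole proof takes about a page and assumes no earlier result.

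Several ingredients are not ours. The payment function in Lemma~\ref{lem:pay}, the dichotomous utility functions, and the use of bundle size to obtain monotonicity all come from EMST. Utilitarian convergence taken alone already has a proof of a few lines (Sandholm, 1998; see also Endriss, 2010), which we absorb rather than shorten. Adding up gains around a closed path is familiar from potential games (Monderer \& Shapley, 1996). Acyclicity of coalitional improvements based on minima has been studied by Harks, Klimm, and M\"ohring (2009), who use a sorted lexicographic order, and by Kukushkin (2014). Our contribution is the single, shorter argument for all six theorems.

One clause of these theorems cannot be proved. Theorem~5 of EMST asserts that necessity without side payments persists for monotonic utility functions, and this fails already for three agents and two resources. We prove every other assertion of the six theorems in full, and we determine exactly which deals satisfy the faulty one.

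Section~\ref{sec:prelim} fixes the framework, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:mono}, which is not needed for that proof, deals with the faulty clause. Section~\ref{sec:further} comments on two other notions of welfare, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the framework of EMST, which we recall here.

\subsection{Basic Definitions}

Fix a finite set $\Ag$ of at least two \emph{agents} and a finite set $\Res$ of \emph{resources}. An \emph{allocation} $A$ splits $\Res$ into disjoint, possibly empty bundles $A(i)$, one for each agent. Agent~$i$ has a \emph{utility function} $u_i:2^{\Res}\to\mathbb{R}$, and $u_i(A)$ stands for $u_i(A(i))$. The function $u_i$ is \emph{dichotomous} iff its values lie in $\{0,1\}$, and \emph{monotonic} iff $u_i(R)\le u_i(R')$ whenever $R\subseteq R'$.

A \emph{deal} is a pair $\delta=(A,A')$ of distinct allocations. Its \emph{participants} are the agents whose bundle changes, and they form the set $\Ag^\delta$.

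\begin{definition}[Decomposability]
A deal $(A,A')$ is independently decomposable iff there is an allocation $B\notin\{A,A'\}$ with $B(i)\in\{A(i),A'(i)\}$ for every agent~$i$.
\end{definition}
This says precisely that $(A,B)$ and $(B,A')$ are deals without a common participant, which is how EMST phrase it.

\subsection{Rationality Criteria and Optimal Allocations}

Let $sw_u(A)=\sum_{i\in\Ag}u_i(A)$ and $sw_e(A)=\min_{i\in\Ag}u_i(A)$. Each model specifies which deals $\delta=(A,B)$ are \emph{acceptable} and which allocations are \emph{optimal}.

\begin{definition}[The three models]\mbox{}
\begin{itemize}
\item[(U)] $\delta$ is acceptable iff it is \emph{individually rational}: there are payments $p(i)$ summing to $0$ such that $p(i)<u_i(B)-u_i(A)$ for all $i$, except that non-participants may also have $p(i)=0$. The optimal allocations are those maximising $sw_u$.
\item[(P)] $\delta$ is acceptable iff it is \emph{cooperatively rational}: $B$ Pareto dominates $A$, that is, $u_i(A)\le u_i(B)$ for all $i$, strictly for some~$i$. The optimal allocations are those that are not Pareto dominated.
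\item[(E)] $\delta$ is acceptable iff it is \emph{equitable}: $\min_{i\in\Ag^\delta}u_i(A)<\min_{i\in\Ag^\delta}u_i(B)$. The optimal allocations are those maximising $sw_e$.
\end{itemize}
\end{definition}

\begin{definition}[Necessary deals]
Given a model, utility functions, and an initial allocation, a deal is necessary iff it occurs in every sequence of acceptable deals leading from the initial allocation to an optimal one.
\end{definition}

\section{Convergence and Necessity}\label{sec:main}

The \emph{old list} of a deal $\delta=(A,B)$ is $(u_i(A))_{i\in\Ag^\delta}$, and its \emph{new list} is $(u_i(B))_{i\in\Ag^\delta}$. Let $W$ denote the sum of a list in models (U) and (P), and its minimum in model (E). Call a deal \emph{improving} iff
\[ W(\text{old list})<W(\text{new list}). \]

\subsection{Acceptable Deals and Cycles}

\begin{lemma}[Acceptable deals]\label{lem:pay}
Every acceptable deal is improving. In (U) and (E) the converse holds as well.
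\end{lemma}

\begin{proof}
For (P) and (E) this is immediate from the definitions. For (U), let $g_i=u_i(B)-u_i(A)$, which is $0$ for non-participants. If suitable payments exist, then $\sum_i g_i>\sum_i p(i)=0$. If $\sum_i g_i>0$, then $p(i)=g_i-\sum_k g_k/|\Ag|$ is suitable.
\end{proof}

\begin{lemma}[No cycles]\label{lem:cycle}
No sequence of improving deals visits an allocation twice.
\end{lemma}

\begin{proof}
Given a cycle of such deals, join their old lists into a list $x$ and their new lists into a list $y$. Around the cycle, each agent gives up each bundle exactly as often as it acquires it, so $y$ is a rearrangement of $x$. But combining the strict inequalities of the individual deals, by addition or by taking minima, gives $W(x)<W(y)$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Convergence and necessity]\label{thm:main}
In each of the models (U), (P), and (E):
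\begin{itemize}
\item[(a)] For any utility functions, every sequence of acceptable deals is finite, and if it cannot be extended then it ends in an optimal allocation.
\item[(b)] Every deal that is not independently decomposable is necessary for some dichotomous utility functions and some initial allocation.
\end{itemize}
In model (U), moreover:
\begin{itemize}
\item[(c)] Statement (b) also holds with ``monotonic'' in place of ``dichotomous''.
\end{itemize}
\end{theorem}

\begin{proof}
(a) There are finitely many allocations, so Lemmas~\ref{lem:pay} and~\ref{lem:cycle} give finiteness. If $A$ is not optimal and $B$ is an allocation witnessing this, then $(A,B)$ is acceptable. In (P) this is the definition. In (U) and (E), the value of $W$ over all agents rises while the non-participants' utilities stay fixed. So its value over the participants rises, and Lemma~\ref{lem:pay} applies.

(b) Let $\delta=(A,A')$ be the deal and pick $j\in\Ag^\delta$. Let each agent $i$ value the bundles $A(i)$ and $A'(i)$ at $1$ and all others at $0$, except that $j$ values $A(j)$ at~$0$. Start from $A$. Agent $j$ alone has utility $0$ in $A$ and nobody has utility $0$ in $A'$, so $A$ is not optimal. Any sequence leading to an optimum thus has a first deal $(A,B)$. Its old list has at most one $0$. As the deal is improving, its new list has none, whether $W$ is the sum or the minimum. Hence $B(i)\in\{A(i),A'(i)\}$ for the participants, and trivially for everyone else. Since $B\neq A$ and $\delta$ is not independently decomposable, $B=A'$.

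(c) Add $|R|$ to each value $u_i(R)$ used in (b); the resulting functions are monotonic, because an extra resource adds $1$ and $u_i$ drops by at most $1$. This adds the constant $|\Res|$ to $sw_u$, so it changes neither the optimal allocations nor, by Lemma~\ref{lem:pay}, the acceptable deals.
\end{proof}

Part (a) is Theorems~1, 4, and~7 of EMST. Parts (b) and (c) are their Theorems~2, 5, and~8, apart from the monotonic clause of Theorem~5, to which we turn next.

\section{Monotonic Utilities without Side Payments}\label{sec:mono}

EMST claim that part (c) also holds in model (P), and they leave it unsettled for model (E). We show that it fails in both, and then identify the deals for which it holds.

\subsection{An Example}

Consider the following deal $\delta=(A,A')$:
\begin{center}
\begin{tabular}{lccc}\hline
 & agent 1 & agent 2 & agent 3\\ \hline
$A$ & $\{r_1,r_2\}$ & $\emptyset$ & $\emptyset$\\
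$A'$ & $\emptyset$ & $\{r_1\}$ & $\{r_2\}$\\ \hline
\end{tabular}
\end{center}
It is not independently decomposable: if $B(i)\in\{A(i),A'(i)\}$ for all $i$, then $B(1)=A(1)$ forces $B=A$, and $B(1)=\emptyset$ forces $B=A'$.

Suppose utilities are monotonic and $\delta$ is cooperatively rational. Agent~1 cannot gain, so one of the others does, say agent~2. As $u_1(\{r_2\})\ge u_1(\emptyset)\ge u_1(\{r_1,r_2\})$, passing only $r_1$ to agent~2 is cooperatively rational too. By the next lemma, $\delta$ is therefore never necessary in (P) under monotonic utilities.

\begin{lemma}[Necessary deals have no alternative]\label{lem:only}
In any of the three models, if $\delta=(A,A')$ is necessary, then it is acceptable and no other deal starting in $A$ is.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:main}(a), some sequence of acceptable deals leads from the initial allocation to an optimum, and it must contain $\delta$. Suppose another deal $(A,B)$ is acceptable. Follow the sequence until it first reaches $A$, move to $B$, and then make acceptable deals for as long as possible. This reaches an optimum, and by Lemma~\ref{lem:cycle} it never returns to $A$. So it avoids $\delta$, a contradiction.
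\end{proof}

The proof of Theorem~5 in EMST uses the inequality $u_i(A)\le u_i(A')$ for the monotonic functions built for their Theorem~2. That inequality fails for any agent whose bundle gets smaller.

\subsection{Rooted Deals}

For a deal $\delta=(A,A')$ and distinct agents $i$ and $k$, write $i\to k$ iff $A(i)\cap A'(k)\neq\emptyset$. This defines a directed graph on $\Ag^\delta$.

\begin{definition}[Rooted deals]
A deal is rooted iff it has a participant, called a root, that can be reached from every other participant along a directed path.
\end{definition}
The deal in our example has the arcs $1\to2$ and $1\to3$, so it is not rooted.

\begin{theorem}[Necessary deals for monotonic utilities]\label{thm:rooted}
In each of the models (P) and (E), a deal is necessary for some monotonic utility functions and some initial allocation iff it is rooted. For a rooted deal, the functions can be chosen to be both monotonic and dichotomous.
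\end{theorem}

\begin{proof}
`$\Rightarrow$': Let $\delta=(A,A')$ be necessary, and hence acceptable. In (P), let $j$ be an agent who strictly gains. In (E), let $j$ be a participant with least utility in $A$. Either way, $u_j(A)<u_j(A')$. Let $S$ consist of $j$ and all agents with a path to $j$. Obtain $B$ from $A$ by making just those transfers of $\delta$ whose recipient is in $S$.

The sender of such a transfer is in $S$ too, so agents outside $S$ keep their bundles. Each $i\in S$ has $B(i)\supseteq A'(i)$, and so $u_i(B)\ge u_i(A')$. In particular, $j$ strictly gains, so $(A,B)$ is a deal in which $j$ participates. This deal is acceptable: every $i\in S$ has $u_i(B)\ge u_i(A')\ge u_i(A)$ in (P), and $u_i(B)\ge u_i(A')>u_j(A)$ in (E). Lemma~\ref{lem:only} gives $B=A'$. Hence $\Ag^\delta\subseteq S$, and $j$ is a root.

`$\Leftarrow$': Let $j$ be a root of $\delta=(A,A')$. Every deal has at least two participants, so $j$ has an incoming arc and $A'(j)\not\subseteq A(j)$. Define monotonic and dichotomous functions by
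\[ u_i(R)=\begin{cases}1&\text{if } R\supseteq A'(i), \text{ or if } i\neq j \text{ and } R\supseteq A(i),\\ 0&\text{otherwise.}\end{cases} \]
Start from $A$. Again $j$ alone has utility $0$ in $A$ and nobody does in $A'$. So any sequence leading to an optimum has a first deal $(A,B)$, and its new list has no $0$. Agent $j$ takes part in it, since a list of $1$s cannot be improved. Thus all agents have utility $1$ in $B$, and in particular $B(j)\supseteq A'(j)$.

If $i\to k$ and $B(k)\supseteq A'(k)$, then $B(i)$ lacks a resource of $A(i)$, which forces $B(i)\supseteq A'(i)$. Working backwards along the paths to $j$, we get $B(i)\supseteq A'(i)$ for all $i\in\Ag^\delta$. The same holds for the other agents, as they have $A(i)=A'(i)$. Both $B$ and $A'$ are partitions of $\Res$, so $B=A'$.
\end{proof}

A deal in which one agent collects all the resources is rooted, however many agents and resources it involves. So the practical conclusion of EMST survives: even for monotonic utilities, no fixed bound on the size of deals guarantees optimal outcomes in all systems.

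\section{Further Variations}\label{sec:further}

\subsection{Elitist Welfare}

EMST suggest that an auxiliary ordering would also be required to prove convergence for the elitist welfare $\max_{i\in\Ag}u_i(A)$. None is needed. Take $W$ to be the maximum, and accept exactly the improving deals. The proofs of Lemma~\ref{lem:cycle} and Theorem~\ref{thm:main}(a) then apply with ``maximum'' in place of ``minimum''.

\subsection{Lorenz Optimality}

EMST also state three results on deals that move a single resource, which lie outside Theorem~\ref{thm:main}. We have nothing to add to the first two, their Theorems~3 and~6. The third, their Theorem~9, concerns additive utilities with resource values in $\{0,1\}$. It asserts that a Lorenz optimal allocation is reached by single-resource deals that are either cooperatively rational or Pigou-Dalton transfers. (The latter preserve the sum of two agents' utilities and strictly reduce their difference.)

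This is false as stated. Let agents 1, 2, and 3 give value $1$ exactly to the resources in $\{r_1\}$, $\{r_1,r_2\}$, and $\{r_2,r_3\}$, respectively. Let them hold $\emptyset$, $\{r_1\}$, and $\{r_2,r_3\}$, so that their utilities are $\langle0,1,2\rangle$. Any single-resource deal hurts the sender. The only ones that preserve total utility pass $r_1$ to agent~1 or $r_2$ to agent~2, and each merely exchanges two agents' utility levels. So negotiation is stuck. Yet giving $r_i$ to agent~$i$ yields $\langle1,1,1\rangle$, which Lorenz dominates $\langle0,1,2\rangle$: the partial sums are $1,2,3$ against $0,1,3$.

\section{Conclusion}\label{sec:concl}

By comparing only the participants' utilities before and after a deal, we have been able to treat three models of negotiation at once. For finitely many agents and resources, we have shown the following:
\begin{itemize}
\item Individually rational, cooperatively rational, and equitable deals converge to utilitarian, Pareto, and egalitarian optima, respectively (Theorem~\ref{thm:main}(a)).
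\item In each model, any deal that is not independently decomposable can be necessary under dichotomous utilities. With side payments, the same holds under monotonic utilities (Theorem~\ref{thm:main}(b,c)).
\item In the two models without side payments, the deals that can be necessary under monotonic utilities are exactly the rooted ones (Theorem~\ref{thm:rooted}).
\end{itemize}
A natural next step would be to characterise the necessary deals for other classes of utility functions, such as the submodular ones.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Dunne, P.~E. (2005). Extremal behaviour in multiagent contract negotiation. \emph{Journal of Artificial Intelligence Research}, 23, 41--78.
\item Endriss, U. (2010). Lecture notes on fair division. ILLC, University of Amsterdam. arXiv:1806.04234.
\item Endriss, U., Maudet, N., Sadri, F., \& Toni, F. (2003a). On optimal outcomes of negotiations over resources. In \emph{Proc.\ AAMAS-2003}, pp.~177--184.
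\item Endriss, U., Maudet, N., Sadri, F., \& Toni, F. (2003b). Resource allocation in egalitarian agent societies. In \emph{Proc.\ MFI-2003}, pp.~101--110.
\item Endriss, U., Maudet, N., Sadri, F., \& Toni, F. (2006). Negotiating socially optimal allocations of resources. \emph{Journal of Artificial Intelligence Research}, 25, 315--348. arXiv:1109.6340.
\item Harks, T., Klimm, M., \& M\"ohring, R.~H. (2009). Strong Nash equilibria in games with the lexicographical improvement property. arXiv:0909.0347.
\item Kukushkin, N.~S. (2014). Strong equilibrium in games with common and complementary local utilities. MPRA Paper 55499.
\item Monderer, D., \& Shapley, L.~S. (1996). Potential games. \emph{Games and Economic Behavior}, 14, 124--143.
\item Ramezani, S., \& Endriss, U. (2010). Nash social welfare in multiagent resource allocation. In \emph{Agent-Mediated Electronic Commerce}. Springer.
\item Sandholm, T.~W. (1998). Contract types for satisficing task allocation: I.~Theoretical results. In \emph{Proc.\ AAAI Spring Symposium: Satisficing Models}, pp.~68--75.
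\end{list}

\end{document}
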